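\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\C}{\mathbb{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ol}{\overline}
\newcommand{\wh}{\widehat}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\begin{frontmatter}
\title{Inheritance of the maximal solution of the conjugate discrete-time algebraic Riccati equation with indefinite weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Applying the operator of a conjugate discrete-time algebraic Riccati equation (CDARE) twice gives a standard discrete-time algebraic Riccati equation (DARE). Chiang and Fan proved that the two equations share their maximal solution under stabilizability, definiteness and nonsingularity assumptions. We treat arbitrary Hermitian weights, with the control weight nonsingular. We show that a maximal solution of the CDARE is the maximal solution of the DARE unless arbitrarily small perturbations of the coefficients give CDAREs that are solvable but have no maximal solution. This contains the theorem of Chiang and Fan. It also implies that, outside a proper real algebraic set of coefficients, a maximal solution of the CDARE is inherited whenever it exists. We then give necessary and sufficient conditions for inheritance in each direction. Exceptions do occur: we determine the almost stable closed-loop matrices for which they are possible, and we prove that deciding inheritance is coNP-hard.
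\end{abstract}

\begin{keyword}
conjugate discrete-time algebraic Riccati equation \sep inheritance property \sep maximal solution \sep indefinite weight \sep Stein equation \sep antilinear system
\MSC 15A24 \sep 39B42 \sep 93C55 \sep 68Q17
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec1}

The subject of this paper is the conjugate discrete-time algebraic Riccati equation (CDARE)
\begin{equation}\label{cdare}
X=\cR(X):=A^H\ol XA-A^H\ol XBR_X^{-1}B^H\ol XA+H,\qquad R_X:=R+B^H\ol XB.
\end{equation}
Here $A\in\C^{n\times n}$, $B\in\C^{n\times m}$, the weights $R$ and $H$ are Hermitian, $R$ is nonsingular, and the bar denotes entrywise conjugation. A \emph{solution} is a Hermitian matrix $X$ with $\det R_X\neq0$ that satisfies \eqref{cdare}. A solution $X_M$ is \emph{maximal} if $X_M\geq X$, that is, $X_M-X$ is positive semidefinite, for every solution $X$. We write $\rho$ for the spectral radius and $\In$ for the inertia, which lists the numbers of positive, negative and zero eigenvalues. When $\det R_X\ne0$ we put
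\[
F_X:=R_X^{-1}B^H\ol XA,\quad T_X:=A-BF_X,\quad \wh T_X:=\ol{T_X}T_X,\quad G_X:=BR_X^{-1}B^H.
\]

Equation \eqref{cdare} comes from linear quadratic control of antilinear systems \cite{wz17,z17}, where $R_X>0$. For standard Riccati equations, indefinite $R_X$ is the usual situation in $H^\infty$ control and in zero-sum games.

Lin and Chiang \cite{lc18} studied CDAREs with positive definite coefficients by passing to $\cR\circ\cR$, which removes the conjugation. The result is the discrete-time algebraic Riccati equation (DARE)
\begin{equation}\label{dare}
X=\wh\cR(X):=H+A^H\ol HA+(\ol AA)^HX\ol AA-L_X^H\wh R_X^{-1}L_X,
\end{equation}
where
\[
\wh B:=\begin{bmatrix}\ol B&\ol AB\end{bmatrix},\quad
\wh R_X:=(\ol R\oplus R_H)+\wh B^HX\wh B,\quad
L_X:=\begin{bmatrix}0\\B^H\ol HA\end{bmatrix}+\wh B^HX\ol AA.
\]
Its solutions are the Hermitian matrices $X$ with $\det\wh R_X\neq0$ that satisfy \eqref{dare}. If $R_H$ is nonsingular, the constant term of $L_X$ can be removed by feedback. Then \eqref{dare} becomes the transformed DARE of \cite{cf22}, with state matrix $\ol AT_H$ and constant term $\cR(H)$.

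Fan and Chiang \cite{fc23} proved that \eqref{cdare} has a maximal solution if there are Hermitian matrices $X_1,X_2$ with
\begin{equation}\label{old}
\rho(\wh T_{X_1})<1,\qquad R_{X_2}>0,\qquad X_2\leq\cR(X_2).
\end{equation}
The inheritance theorem of Chiang and Fan \cite[Theorem 3.1]{cf22} states that \eqref{cdare} and \eqref{dare} have the same maximal solution if \eqref{old} holds and $\det R_H\ne0$. Chiang \cite{c24} later constructed further extremal solutions in the classes $R_X>0$ and $R_X<0$. These proofs use monotone fixed-point iterations and depend on the sign of $R_X$. We know of no earlier inheritance theorem for maximal solutions with $R_X$ indefinite.

We ask what remains true when \eqref{old} and the condition on $R_H$ are dropped. The answer involves the following notion.

\begin{Definition}\label{def:fragile}
A maximal solution $X_M$ of \eqref{cdare} is \emph{fragile} if, for every $\varepsilon>0$, there is a nonempty open set of coefficients within distance $\varepsilon$ of $(A,B,R,H)$ for which the CDARE has a solution within distance $\varepsilon$ of $X_M$ but has no maximal solution.
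\end{Definition}

Our results are as follows.
\begin{enumerate}
\item A maximal solution of \eqref{cdare} that is not fragile is the maximal solution of \eqref{dare} (Theorem~\ref{thm:main}). Condition \eqref{old} excludes fragility, so this contains the theorem of Chiang and Fan. Outside a proper real algebraic set of coefficients, the existence of $X_M$ is the only hypothesis needed.
\item A finite list of conditions is necessary and sufficient for a given solution of \eqref{cdare} to be the maximal solution of both equations (Theorem~\ref{thm:criterion}).
\item A maximal solution $Y$ of \eqref{dare} is the maximal solution of \eqref{cdare} if and only if $\In\wh R_Y=2\In R_Y$ (Theorem~\ref{thm:reverse}).
\item Inheritance can fail. Among closed-loop matrices with $\rho(\wh T_{X_M})\leq1$ we find exactly those that permit failure (Theorem~\ref{thm:jordan}). Deciding inheritance is coNP-hard (Theorem~\ref{thm:hard}).
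\end{enumerate}

In place of iterations we describe the solutions by invariant subspaces and Stein equations. For standard Riccati equations this method is classical. It goes back to Willems \cite{w71} and Coppel \cite{c74}, and discrete-time versions appear in \cite{af18,dpj17,w06}. Lemma~\ref{lem:param} adapts it to \eqref{cdare}. The new work lies in comparing the invariant subspaces of an antilinear map with those of its square in the presence of an indefinite form.

Section~\ref{sec2} collects the auxiliary results. The inheritance theorems are proved in Section~\ref{sec3}, and the exceptions are studied in Section~\ref{sec4}. Section~\ref{sec5} gives examples, and Section~\ref{sec6} closes the paper.

\section{Preliminaries}\label{sec2}

With $y=Ax+Bu$, consider the Hermitian forms
\[
q_X(x,u):=x^HHx+u^HRu+y^H\ol Xy,\quad
\wh q_X(x,w,u):=x^HHx+u^HRu+q_X(\ol y,\ol w).
\]
The $u$-block of $q_X$ is $R_X$, and its Schur complement is $\cR(X)$. The $(w,u)$-block of $\wh q_X$ is $\wh R_X$, and its Schur complement is $\wh\cR(X)$. The derivative of $\cR$ at $X$ is $\Delta\mapsto T_X^H\ol\Delta T_X$.

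\begin{Lemma}\label{lem:compose}
Let $R_X$ be nonsingular. Then $\In\wh R_X=\In R_X+\In R_{\cR(X)}$, and $\wh\cR(X)=\cR(\cR(X))$ whenever either side is defined. In particular, every solution of \eqref{cdare} solves \eqref{dare}.
\end{Lemma}

\begin{proof}
Put $u'=u+F_Xx$ and $w'=w+\ol{F_X}y$. Completing the square gives
\begin{equation}\label{square}
q_X=x^H\cR(X)x+u'^HR_Xu',\qquad \wh q_X=q_{\cR(X)}(x,u)+w'^H\ol{R_X}w'.
\end{equation}
Replacing $w$ by $w'$ changes neither the inertia of the $(w,u)$-block nor its Schur complement.
\end{proof}

Hermitian forms $p(v,w)$ are taken to be linear in $w$, and we write $p(v):=p(v,v)$. The \emph{radical} of $p$ is $\{v:p(v,\cdot)=0\}$. To a solution $X$ of \eqref{cdare} we attach an antilinear map and two Hermitian forms on $\C^n$:
\[
Sv:=T_X^H\ol v,\qquad g(v):=v^H\ol{G_X}v,\qquad \wh g(v):=g(v)+g(Sv).
\]
Thus $S^2=\wh T_X^H$. We shall compare the equations
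\begin{align}
p(v)-p(Sv)&=g(v),\label{st1}\\
p(v)-p(S^2v)&=\wh g(v)\label{st2}
\end{align}
for a Hermitian form $p$ on an invariant subspace. The polarized version of \eqref{st1} is $p(v,w)-p(Sw,Sv)=g(v,w)$.

Let $p$ be a nondegenerate Hermitian form on a subspace $V\subseteq\C^n$. We call $(V,p)$ an \emph{$S$-pair} if $SV=V$ and \eqref{st1} holds on $V$. We call it an \emph{$S^2$-pair} if $S^2V=V$ and \eqref{st2} holds on $V$. Every $S$-pair is an $S^2$-pair. A pair is \emph{positive} if $p$ is positive definite; this includes the case $V=\{0\}$.

\begin{Lemma}\label{lem:param}
Let $X$ solve \eqref{cdare}. For a pair $(V,p)$, let the columns of $Z$ be a basis of $V$, and let $P$ be the matrix of $p$ in this basis.
\begin{enumerate}
\item[(i)] The map $(V,p)\mapsto X-ZP^{-1}Z^H$ is a bijection from the $S$-pairs onto the solutions of \eqref{cdare}, and from the $S^2$-pairs onto the solutions of \eqref{dare}.
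\item[(ii)] $X$ is maximal for \eqref{cdare} if and only if all $S$-pairs are positive. It is maximal for \eqref{dare} if and only if all $S^2$-pairs are positive.
\item[(iii)] $\In R_Y=\In R_X$ for every solution $Y$ of \eqref{cdare}.
\end{enumerate}
\end{Lemma}

\begin{proof}
In the variables of \eqref{square} we have $y=T_Xx+Bu'$ and
\begin{align*}
q_{X+D}&=x^HXx+u'^HR_Xu'+y^H\ol Dy,\\
\wh q_{X+D}&=x^HXx+u'^HR_Xu'+w'^H\ol{R_X}w'+z^HDz,
\end{align*}
where $z=\wh T_Xx+\ol Bw'+\ol{T_X}Bu'$. Hence $X+D$ solves \eqref{cdare} or \eqref{dare} if and only if, respectively,
\begin{equation}\label{hom}
D=T_X^H\ol D(I+G_X\ol D)^{-1}T_X\quad\text{or}\quad
D=\wh T_X^HD(I+\wh G_XD)^{-1}\wh T_X.
\end{equation}
Here $\wh G_X:=\ol{G_X}+\ol{T_X}G_X\ol{T_X}^H$ is the matrix of $\wh g$.

Every Hermitian $D$ equals $-ZP^{-1}Z^H$ for a unique subspace $V$, its range, and a unique nondegenerate form $p$ on $V$. Put $Q=\ol P-\ol Z^HG_X\ol Z$. The two Schur complements in
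$\left[\begin{smallmatrix}R_X&B^H\ol Z\\ \ol Z^HB&\ol P\end{smallmatrix}\right]$ give
\begin{equation}\label{inertia}
\In R_{X+D}+\In P=\In R_X+\In Q.
\end{equation}
So $R_{X+D}$ is nonsingular exactly when $Q$ is. In that case the first equation in \eqref{hom} reads
\[
ZP^{-1}Z^H=(T_X^H\ol Z)Q^{-1}(T_X^H\ol Z)^H.
\]
By comparison of ranks and ranges, this holds if and only if $T_X^H\ol Z=ZK$ for a nonsingular $K$ with $K^HPK=Q$. These two conditions say that $(V,p)$ is an $S$-pair, and they imply that $Q$ is nonsingular. The same computation with $\wh T_X^HZ$ and $P-Z^H\wh G_XZ$ treats the second equation. This proves (i), and (ii) follows. Since $\In Q=\In P$ for an $S$-pair, \eqref{inertia} gives (iii).
\end{proof}

We need some standard facts on antilinear maps; compare \cite{hh88}. Let $E_\lambda$ be the root subspace of $S^2$ for the eigenvalue $\lambda$. Then $SE_\lambda\subseteq E_{\ol\lambda}$, so $S$ maps
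\[
E:=\bigoplus_{|\lambda|\neq0,1}E_\lambda
\]
bijectively onto itself.

For $\lambda>0$, the principal square root $M$ of $S^2|_{E_\lambda}$ is a real polynomial in $S^2$. Hence $SM^{-1}$ is an antilinear involution of $E_\lambda$ commuting with $S^2$. We call its fixed vectors \emph{real}. Every $S$-invariant subspace of $E_\lambda$ has a Jordan basis for $S^2$ consisting of real vectors. A real eigenvector satisfies $Sv=\sqrt\lambda\,v$.

A minimal nonzero $S$-invariant subspace is called \emph{irreducible}. If $v$ is an eigenvector of $S^2$ with eigenvalue outside $[0,\infty)$, then $\spn(v,Sv)$ is an irreducible plane, because $Su=\alpha u$ implies $S^2u=|\alpha|^2u$. Every irreducible subspace is a line or such a plane. From now on, eigenvalues and eigenvectors are those of $S^2$ unless stated otherwise.

An $S^2$-invariant subspace $V$ is \emph{unmixed} if $\ol\lambda\mu\neq1$ for all eigenvalues $\lambda,\mu$ of $S^2|_V$, equal or not. The Stein equation \eqref{st2} then has a unique solution $p_V$ on $V$, possibly degenerate. It depends continuously on the data and is compatible with restriction to invariant subspaces. If also $SV\subseteq V$, then $g+p_V\circ S$ solves \eqref{st2} too. In that case $p_V$ is therefore the unique solution of \eqref{st1} on $V$.

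\begin{Lemma}\label{lem:resonance}
Let $X$ be the maximal solution of \eqref{cdare}.
\begin{enumerate}
\item[(i)] If \eqref{st1} has a solution, possibly degenerate, on an $S$-invariant subspace $U$, then $U$ is unmixed.
\item[(ii)] Every $S^2$-pair $(V,p)$ satisfies $V\subseteq E$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) Let $p$ be a solution on $U$. Suppose that $v,w\in U$ are eigenvectors whose eigenvalues satisfy $\ol\lambda\mu=1$. Choose them real if $\lambda>0$. Define a form $\varphi$ on an $S$-invariant subspace $U_0\subseteq U$ by
\begin{align*}
\varphi(\alpha v)&=|\alpha|^2&&\text{if }\lambda=1,\\
\varphi(\alpha v+\beta Sv)&=|\alpha|^2+|\beta|^2&&\text{if }|\lambda|=1,\ \lambda\ne1,\\
\varphi(\alpha v+\gamma w)&=\re(\ol\alpha\gamma)&&\text{if }\lambda>0,\ \lambda\neq1,\\
\varphi(\alpha v+\beta Sv+\gamma w+\delta Sw)&=\re(\ol\alpha\gamma+\ol\beta\delta)&&\text{otherwise}.
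\end{align*}
In each case $SU_0=U_0$, the form $\varphi$ is nondegenerate, and $\varphi\circ S=\varphi$. So $(U_0,p+t\varphi)$ is an $S$-pair for all real $t$ of large modulus. These pairs cannot all be positive, contrary to Lemma~\ref{lem:param}.

(ii) Since $S^2V=V$, zero is not an eigenvalue on $V$. Suppose that $v\in V$ is an eigenvector with $|\lambda|=1$. Then \eqref{st2} gives $g(v)+g(Sv)=0$.

If $\lambda\neq1$, equation \eqref{st1} for a form $p'$ on $\spn(v,Sv)$ consists of
\[
p'(v)-p'(Sv)=g(v),\quad p'(Sv)-p'(v)=g(Sv),\quad(1-\ol\lambda)p'(v,Sv)=g(v,Sv).
\]
This system is solvable, which contradicts (i).

If $\lambda=1$, write $v=v_1+\ii v_2$ with $Sv_k=v_k$. Then $g(v_1)+g(v_2)=0$, so some nonzero real combination $u$ of $v_1,v_2$ has $g(u)=0$. The zero form solves \eqref{st1} on $\C u$, which again contradicts (i).
\end{proof}

The last lemma expresses Definition~\ref{def:fragile} in these terms. Write
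\[
g=j\circ C,\qquad C:=B^T,\qquad j(c):=c^H\ol{R_X}^{-1}c.
\]
We keep the nondegenerate form $j$ fixed and vary the \emph{system} $(S,C)$, where $S$ is antilinear and $C:\C^n\to\C^m$ is linear. A system is \emph{regular} if $S^2$ has $n$ distinct nonzero eigenvalues, $\C^n$ is unmixed, and $p_{\C^n}$ is nondegenerate on every $S$-invariant subspace. A regular system \emph{splits} if $\C^n=V_+\oplus V_-$ for $S$-invariant subspaces $V_\pm$ on which $\pm p_{\C^n}$ is positive definite. Both properties depend only on $S$ and $g$.

When $S^2$ has distinct nonzero eigenvalues, the $S$-invariant subspaces are the sums of eigenlines over sets of eigenvalues closed under conjugation. Hence, for a system that splits, each invariant subspace is the sum of its intersections with $V_+$ and $V_-$.

\begin{Lemma}\label{lem:regular}
\begin{enumerate}
\item[(i)] Let $(S,C)$ be a system, and let $U_1,U_2$ be $S$-invariant subspaces with $U_1\cap U_2=\{0\}$. Then $(S,C)$ is a limit of regular systems that leave $U_1$ and $U_2$ invariant.
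\item[(ii)] Let $(S,C)$ be the system of a maximal solution $X$ that is not fragile. Then all regular systems in some neighbourhood of $(S,C)$ split.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) On the real vector space of antilinear maps preserving $U_1$ and $U_2$, the spectral conditions amount to the nonvanishing of a polynomial. They hold for the map $e_k\mapsto e_k/(k+1)$, where $e_1,\dots,e_n$ is a basis adapted to $U_1,U_2$. So they hold on a dense set.

Fix such a map $S$. For each of its finitely many invariant subspaces $V$, the determinant of $p_V$ is a polynomial in the real and imaginary parts of $C$. It suffices to show that this polynomial is nonzero. Take $Cv=f(v)c$, where $j(c)=\pm1$ and the functional $f$ vanishes on no eigenvector. Suppose that $j(c)=1$; the other sign is symmetric. Split $V$ according to whether $|\lambda|<1$ or $|\lambda|>1$. On the two parts, $p_V$ equals
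\[
\sum_{k\geq0}\wh g\circ S^{2k}\qquad\text{and}\qquad-\sum_{k\geq1}\wh g\circ S^{-2k},
\]
respectively. Since $\wh g\geq|f|^2$ and the eigenvalues are distinct, a Vandermonde argument shows that the first form is positive definite and the second negative definite. Hence $p_V$ is nondegenerate.

(ii) We first show that a CDARE has no maximal solution if one of its solutions has a regular system that does not split. Suppose that the solution belonging to the pair $(V,p_V)$ is maximal. Compare it with the solution belonging to the invariant complement $V'$ of $V$. This gives
\[
\begin{bmatrix}Z&Z'\end{bmatrix}\bigl(-P^{-1}\oplus P'^{-1}\bigr)\begin{bmatrix}Z&Z'\end{bmatrix}^H\geq0.
\]
So $P<0$ and $P'>0$, and the system splits.

Now let $(S',C')$ be close to $(S,C)$, and write $S'v=T'^H\ol v$ and $C'=B'^T$. Put
\[
R'=R_X-B'^H\ol XB',\quad A'=(I-B'R_X^{-1}B'^H\ol X)^{-1}T',\quad H'=X-A'^H\ol XT'.
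\]
The inverse exists because $\det(I-G_X\ol X)=\det R/\det R_X\neq0$. The matrix $H'$ is Hermitian, and the new coefficients tend to $(A,B,R,H)$ as $(S',C')\to(S,C)$. Their CDARE has the solution $X$, with system $(S',C')$.

Suppose that $(S',C')$ is regular and does not split. Since $\C^n$ is unmixed, the map $\Delta\mapsto\Delta-T'^H\ol\Delta T'$ is invertible on Hermitian matrices. By the implicit function theorem, every CDARE with coefficients near $(A',B',R',H')$ has a solution near $X$ that depends continuously on the coefficients. Simple real eigenvalues stay real, because the spectrum is closed under conjugation. So the finitely many invariant subspaces move continuously, and the inertia of $p_{\C^n}$ on each of them is unchanged. The new systems are thus regular and do not split, and none of these CDAREs has a maximal solution. If such systems $(S',C')$ accumulated at $(S,C)$, then $X$ would be fragile.
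\end{proof}

\section{Inheritance properties of the CDARE}\label{sec3}

We treat the definite and the indefinite case separately. In the first, no perturbation argument is needed.

\begin{Proposition}\label{prop:definite}
Let $X$ be the maximal solution of \eqref{cdare}. If $G_X$ is positive or negative semidefinite, then every $S^2$-pair is positive.
\end{Proposition}

\begin{proof}
By Lemma~\ref{lem:resonance}(ii) we may work in $E$. There, replacing $(S,g)$ by $(S^{-1},-g\circ S^{-1})$ does not change the solutions of \eqref{st1} and \eqref{st2}. So we may assume $g\geq0$. Let $(V,p)$ be an $S^2$-pair, let $v\in V$ be an eigenvector with eigenvalue $\lambda$, and put $U=\spn(v,Sv)$.

We claim that $g$ does not vanish identically on $U$. Otherwise $U$ lies in the radical of $g$, and
\[
p\bigl(v,(I-\ol\lambda S^2)y\bigr)=\wh g(v,y)=0\qquad(y\in V).
\]
As $p$ is nondegenerate, $V$ contains an eigenvector $w$ with eigenvalue $1/\ol\lambda$. The subspace $U'=\spn(w,Sw)$ is unmixed and meets $U$ trivially, since $|\lambda|\ne1$. The form $0\oplus p_{U'}$ solves \eqref{st1} on $U\oplus U'$. This contradicts Lemma~\ref{lem:resonance}(i) and proves the claim.

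The subspace $U$ is irreducible or a sum of invariant lines. Since $g\ge0$, it contains an irreducible subspace $U_0$ with $g|_{U_0}\neq0$. Suppose that $|\lambda|>1$. Then $p_{U_0}=-\sum_{k\geq1}g\circ S^{-k}\leq0$. The radical of this form is a proper invariant subspace of $U_0$, so it is zero. Thus $(U_0,p_{U_0})$ is an $S$-pair that is not positive, a contradiction.

All eigenvalues on $V$ therefore lie in the open unit disc. Hence $p=\sum_{k\geq0}\wh g\circ S^{2k}\geq0$, and $p$ is positive definite because it is nondegenerate.
\end{proof}

\begin{Proposition}\label{prop:indefinite}
Let $X$ be a maximal solution of \eqref{cdare} that is not fragile, and let $R_X$ be indefinite. Then $E$ is unmixed and $p_E\geq0$.
\end{Proposition}

\begin{proof}
By Lemma~\ref{lem:regular}(ii), there is an open neighbourhood $\mathcal U$ of $(S,C)$ in which all regular systems split.

\emph{Step 1. Let $U\subseteq E$ be an $S$-invariant plane that is irreducible or lies in some $E_\lambda$ with $\lambda>0$. Then $p_U$ is positive definite.}

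The eigenvalues on $U$ have a common modulus different from $1$, so $U$ is unmixed. Consider any $(S',C')\in\mathcal U$ for which $U$ is invariant, irreducible and unmixed. Approximate it by regular systems preserving $U$. For close approximations $U$ is still irreducible, since no eigenvalue on $U$ lies in $[0,\infty)$. So $U$ lies in $V_+$ or in $V_-$. In the limit, the form $p'_U$ of $(S',C')$ is positive or negative semidefinite.

If $U\subseteq E_\lambda$ with $\lambda>0$, then in a suitable basis of real vectors $S|_U$ is
\[
\xi\mapsto\begin{bmatrix}\sqrt\lambda&b\\0&\sqrt\lambda\end{bmatrix}\ol\xi,\qquad b\in\mathbb R.
\]
This matrix is a limit of real matrices with nonreal eigenvalues. Hence $S$ is a limit of maps for which $U$ is invariant, irreducible and unmixed. For both kinds of plane we conclude:
\begin{equation}\label{semi}
\text{the form $p'_U$ of $(S,C')$ is semidefinite whenever $(S,C')\in\mathcal U$.}
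\end{equation}

Suppose that $p_U$ is degenerate. Since $j$ is indefinite and nondegenerate, its isotropic vectors span $\C^m$. If $C|_U=0$, add to $C$ a small rank-one map that has isotropic range and is nonzero on $U$. This does not change $g|_U$ or $p_U$. So, in contradicting \eqref{semi}, we may assume $C|_U\ne0$.

Choose $d$ with $j(d)=0$ such that $f:=j(d,C\,\cdot)$ is nonzero on $U$. For a linear functional $h$, put $C'v=Cv+h(v)d$. Then
\[
j\circ C'=g+2\re(\ol hf).
\]
As $h$ varies, the forms $\re(\ol hf)|_U$ fill a three-dimensional subspace of the four-dimensional real space of Hermitian forms on $U$. The same is true of the increments $p'_U-p_U$, which are real-linear in $h$.

Choose a basis of $U$ in which $p_U=\diag(a,0)$. The forms with zero diagonal make up a two-dimensional space, so some nonzero increment has zero diagonal. For every nonzero real multiple of the corresponding $h$, the form $p'_U$ has negative determinant. This contradicts \eqref{semi}. Hence $(U,p_U)$ is an $S$-pair, and it is positive by Lemma~\ref{lem:param}.

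\emph{Step 2. There are maps $C_k\to C$ such that, for the system $(S,C_k)$, the solution of \eqref{st1} on every irreducible subspace of $E$ is positive definite.}

For $(S,C)$, Step 1 covers the irreducible planes. It also covers the invariant lines in a root subspace $E_\lambda$ of dimension at least two, since each such line lies in an invariant plane of $E_\lambda$.

There remain the root subspaces $E_\lambda=\C v$ with $\lambda>0$ and $\lambda\ne1$. On such a line the solution is given by $p(v)=j(Cv)/(1-\lambda)$, and $p(v)\geq0$ by maximality. An indefinite form takes both signs near each of its zeros. So an arbitrarily small change of $Cv$ makes $p(v)$ positive. We make these changes and leave $C$ unchanged on all other root subspaces.

\emph{Step 3. Passage to the limit.}

Write $E=E_s\oplus E_u$, according to whether $|\lambda|<1$ or $|\lambda|>1$. Both summands are $S$-invariant and unmixed. Fix $k$ with $(S,C_k)\in\mathcal U$, and approximate this system by regular systems in $\mathcal U$ that preserve $E_s$ and $E_u$. All of them split.

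Suppose that $V_-\cap E_s\neq\{0\}$ for infinitely many of the approximations. By compactness of the Grassmannians, a subsequence of these intersections converges to a nonzero $S$-invariant subspace of $E_s$. On it, the solution of \eqref{st1} for $(S,C_k)$ is negative semidefinite. This subspace contains an irreducible one, contrary to Step 2. The same argument applies to $E_u$. So $E\subseteq V_+$ for all sufficiently close approximations.

A diagonal choice now gives systems tending to $(S,C)$ that preserve $E_s$ and $E_u$ and whose solutions $p_k$ of \eqref{st1} are positive definite on $E$. The restrictions of $p_k$ to $E_s$ and to $E_u$ converge. By the Cauchy--Schwarz inequality, the forms $p_k$ are bounded on $E$. Any limit point is a positive semidefinite solution of \eqref{st1} on $E$ for $(S,C)$. By Lemma~\ref{lem:resonance}(i), $E$ is unmixed, and so this solution is $p_E$.
\end{proof}

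We can now state the main result. Let $\mathcal M$ be the set of coefficients $(A,B,R,H)$ for which \eqref{cdare} has a maximal solution.

\begin{Theorem}\label{thm:main}
Suppose that the CDARE \eqref{cdare} has a maximal solution $X_M$. If $X_M$ is not fragile, or if $R_{X_M}$ is definite, then $X_M$ is the maximal solution of the DARE \eqref{dare}. In particular, the following statements hold.
\begin{enumerate}
\item[(i)] The two equations have the same maximal solution at every interior point of $\mathcal M$.
\item[(ii)] For all $n$ and $m$ there is a nonzero real polynomial $\pi$ in the real and imaginary parts of the coefficients such that the two equations have the same maximal solution at every point of $\mathcal M$ with $\pi\neq0$.
\end{enumerate}
\end{Theorem}

\begin{proof}
By Lemma~\ref{lem:param} we must show that every $S^2$-pair $(V,p)$ is positive. If $R_{X_M}$ is definite, this is Proposition~\ref{prop:definite}. Otherwise Proposition~\ref{prop:indefinite} applies. Since $V\subseteq E$ by Lemma~\ref{lem:resonance}(ii), the form $p$ is a nondegenerate restriction of $p_E\geq0$. It is therefore positive definite.

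At an interior point of $\mathcal M$ the maximal solution is not fragile, which gives (i). By the Tarski--Seidenberg theorem \cite{bcr98}, $\mathcal M$ is semialgebraic, so membership in $\mathcal M$ is determined by the signs of finitely many nonzero polynomials. Let $\pi$ be their product. Every point of $\mathcal M$ with $\pi\neq0$ is an interior point, which gives (ii).
\end{proof}

\begin{Remark}\label{rem:compare}
Theorem~\ref{thm:main} contains \cite[Theorem 3.1]{cf22}. Indeed, by \cite[Theorem 3.1]{fc23}, condition \eqref{old} implies that $\{X:R_X>0,\ X\leq\cR(X)\}$ has a greatest element $X_M$ and that $X_M$ solves \eqref{cdare}. By Lemma~\ref{lem:param}(iii) this set contains all solutions, so $X_M$ is maximal in our sense.

Both alternatives of Theorem~\ref{thm:main} then hold. Clearly $R_{X_M}>0$. Moreover, the first condition in \eqref{old} survives small perturbations, and a solution near $X_M$ of a nearby equation satisfies the other two. That equation therefore has a maximal solution, so $X_M$ is not fragile.
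\end{Remark}

\begin{Remark}\label{rem:open}
The interior of $\mathcal M$ contains equations of every size with any prescribed indefinite inertia of $R_{X_M}$. To see this, suppose that $\C^n$ is unmixed and $p_{\C^n}$ is positive definite for some solution $X$. Then $X$ is maximal by Lemma~\ref{lem:param}. By the implicit function theorem, all nearby equations have a solution with the same two properties. These properties hold at $X=0$ when
\[
A=\diag\bigl(\tfrac12,\dots,\tfrac1{n+1}\bigr),\quad B=\begin{bmatrix}\mathbf 1&0\end{bmatrix},\quad R=\diag(1,\pm1,\dots,\pm1),\quad H=0,
\]
where $\mathbf 1$ is the vector of ones.
\end{Remark}

We next give an exact criterion, which also covers fragile solutions. Let $X$ solve \eqref{cdare}. Call a Jordan matrix $K$ of order $r\leq n$ \emph{admissible} if its eigenvalues are nonzero eigenvalues of $S^2$ and satisfy $\ol\lambda\mu\neq1$ for all choices of $\lambda,\mu$. There are finitely many such matrices. With $\psi_K$ the minimal polynomial of $K$, put
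\[
U_K:=\ker\psi_K(S^2),\qquad \mathcal Z_K:=\{Z\in\C^{n\times r}:\wh T_X^HZ=ZK\}.
\]
The subspace $U_K$ is unmixed and contains the columns $z_1,\dots,z_r$ of every $Z\in\mathcal Z_K$. So
\[
\delta_K(Z):=\det\bigl[p_{U_K}(z_i,z_k)\bigr]_{i,k=1}^r
\]
is a real polynomial on the real vector space $\mathcal Z_K$.

\begin{Theorem}\label{thm:criterion}
A solution $X$ of \eqref{cdare} is the maximal solution of both \eqref{cdare} and \eqref{dare} if and only if the following conditions hold.
\begin{enumerate}
\item[(a)] The form $\wh g$ is definite on the eigenspace of each eigenvalue of modulus $1$.
\item[(b)] $\wh g(v,w)\neq0$ for all eigenvectors $v,w$ whose eigenvalues $\lambda\neq\mu$ satisfy $\ol\lambda\mu=1$. In particular, the eigenspaces of such eigenvalues are lines.
\item[(c)] For every admissible $K$, either $p_{U_K}\geq0$ or $\delta_K$ is the zero polynomial.
\end{enumerate}
If $E$ is unmixed and $S^2|_E$ is diagonalizable, then (c) is equivalent to $p_E\geq0$.
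\end{Theorem}

\begin{proof}
By Lemma~\ref{lem:param}, $X$ is maximal for both equations if and only if all $S^2$-pairs are positive. Suppose that they are.

If (a) fails, there is an eigenvector $v$ with $|\lambda|=1$ and $\wh g(v)=0$. Then every form on $\C v$ solves \eqref{st2}, including the negative ones. If (b) fails, then \eqref{st2} on $\spn(v,w)$ determines $p(v)$ and $p(w)$ and leaves $p(v,w)$ free. A large value of $p(v,w)$ gives an indefinite pair. Hence (a) and (b) hold.

Let $K$ be admissible with $\delta_K\not\equiv0$. If $\delta_K(Z)\neq0$, the range of $Z$, with the restriction of $p_{U_K}$, is an $S^2$-pair and is therefore positive. Such $Z$ are dense in $\mathcal Z_K$. So $p_{U_K}\geq0$ on the range of every $Z\in\mathcal Z_K$.

Every $v\in U_K$ lies in one of these ranges. Indeed, $\C^r$ has a $K$-cyclic direct summand with minimal polynomial $\psi_K$, generated by some vector $e$. Define $Z$ by $ZK^ke=S^{2k}v$ for $k\geq0$ and by $Z=0$ on an invariant complement. This is consistent because $\psi_K(S^2)v=0$, and $Z\in\mathcal Z_K$. Thus (c) holds.

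Conversely, assume (a)--(c), and let $(V,p)$ be an $S^2$-pair. For eigenvectors $v,w\in V$, equation \eqref{st2} gives $\wh g(v,w)=(1-\ol\lambda\mu)p(v,w)$. By (a) and (b), $V$ is unmixed. So the Jordan form $K$ of $S^2|_V$ is admissible, $V\subseteq U_K$, and $p$ is the restriction of $p_{U_K}$. A Jordan basis of $V$ gives a matrix $Z$ with $\delta_K(Z)\neq0$. By (c), $p$ is positive semidefinite, and hence positive definite.

For the last assertion, $p_E\geq0$ implies (c) because $U_K\subseteq E$. Conversely, if $S^2|_E$ is diagonalizable, the radical of $p_E$ has a complement $V$ spanned by eigenvectors. As in the preceding paragraph, (c) gives $p_E\geq0$ on $V$, and hence on $E$.
\end{proof}

In computations one solves the DARE and wants to draw a conclusion about the CDARE. In this direction the criterion is a single inertia test.

\begin{Theorem}\label{thm:reverse}
Suppose that the DARE \eqref{dare} has a maximal solution $Y$. Then $Y$ is the maximal solution of the CDARE \eqref{cdare} if and only if $\In\wh R_Y=2\In R_Y$.
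\end{Theorem}

\begin{proof}
Necessity follows from Lemma~\ref{lem:compose}. Conversely, the inertia condition makes $R_Y$ nonsingular. Put $Y'=\cR(Y)$. By Lemma~\ref{lem:compose}, $\In R_{Y'}=\In R_Y$ and $\cR(Y')=Y$. So $Y'$ also solves \eqref{dare}, and $Y'\leq Y$.

Let $X_t=Y'+t(Y-Y')$ for $0\leq t\leq1$. Then $R_{Y'}\leq R_{X_t}\leq R_Y$. The two outer matrices are nonsingular and have the same inertia, so $R_{X_t}$ is nonsingular. Therefore
\[
Y'-Y=\cR(Y)-\cR(Y')=\int_0^1T_{X_t}^H\,\ol{(Y-Y')}\,T_{X_t}\,dt\geq0.
\]
Thus $Y'=Y$, and $Y$ solves \eqref{cdare}. It is maximal because every solution of \eqref{cdare} solves \eqref{dare}.
\end{proof}

\section{The exceptional equations}\label{sec4}

We say that a maximal solution of \eqref{cdare} is \emph{inherited} if it is the maximal solution of \eqref{dare}. By Theorem~\ref{thm:main}, a maximal solution that is not inherited is fragile and has $R_{X_M}$ indefinite. We shall produce such solutions by the following construction.

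Let $T\in\C^{n\times n}$ satisfy $\rho(\ol TT)\leq1$. For a Hermitian matrix $G$ and a number $\tau>\|G\|$, take
\begin{equation}\label{model}
A=T,\quad B=\begin{bmatrix}I&I\end{bmatrix},\quad R=(G+\tau I)^{-1}\oplus(-\tau^{-1}I),\quad H=0.
\end{equation}
Then $X=0$ is a solution, with $T_X=T$ and $G_X=G$. So $g$ can be prescribed freely. The subspace $E$ is unmixed.

Given a Hermitian form $p$ on $E$, we choose $g=p-p\circ S$ on $E$, and we take $g$ positive definite on the sum of the other root subspaces. Then $\wh g(v)>0$ for all eigenvectors with $|\lambda|=1$, so every pair lies in $E$. Consequently, \emph{the $S$-pairs and $S^2$-pairs are the nondegenerate restrictions of $p$ to the $S$-invariant and $S^2$-invariant subspaces of $E$, respectively}.

For a square matrix $T$, consider the condition
\begin{enumerate}
\item[(J)] every eigenvalue $\lambda$ of $\ol TT$ with $|\lambda|\neq0,1$ is real and positive, and has at most one Jordan block of size greater than one.
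\end{enumerate}

\begin{Theorem}\label{thm:jordan}
\begin{enumerate}
\item[(i)] If \eqref{cdare} has a maximal solution $X_M$ and $T_{X_M}$ satisfies (J), then $X_M$ is inherited.
\item[(ii)] If $\rho(\ol TT)\leq1$ and $T$ violates (J), there is a CDARE with a maximal solution $X_M$ such that $T_{X_M}=T$ and $X_M$ is not inherited.
\end{enumerate}
\end{Theorem}

\begin{proof}
(i) Let $(V,p)$ be an $S^2$-pair. Then $V\subseteq E$ by Lemma~\ref{lem:resonance}(ii).

We first show that $V$ is unmixed. Otherwise it contains eigenvectors $v,w$ with positive eigenvalues $\lambda\neq1$ and $1/\lambda$, and $\wh g(v,w)=0$ by \eqref{st2}. For real eigenvectors $v',w'$ of these two eigenvalues we have $\wh g(v',w')=2\re g(v',w')$. We can choose $v',w'$ so that this number is zero. If both eigenspaces are lines, take multiples of $v$ and $w$. Otherwise use that a real linear functional on a space of dimension at least two has a nonzero kernel. Equation \eqref{st1} for a form $p'$ on $\spn(v',w')$ then reads
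\[
(1-\lambda)p'(v')=g(v'),\quad(1-\lambda^{-1})p'(w')=g(w'),\quad2\ii\im p'(v',w')=g(v',w').
\]
This system is solvable, contrary to Lemma~\ref{lem:resonance}(i).

The $S$-invariant subspace $V_1=V+SV$ has the same eigenvalues as $V$, so it is also unmixed. Let $N$ be the nilpotent part of $S^2|_E$. It commutes with $S$. By (J), each $NE_\lambda$ has at most one $N$-invariant subspace of each dimension. So $N(V\cap E_\lambda)$ equals its image under $S$. It follows that $V_0:=NV\subseteq V$ is $S$-invariant and that $NV_1=V_0$.

A real vector $u\in V_1\cap E_\lambda$ therefore satisfies $Su\in\sqrt\lambda\,u+V_0$. Such vectors span $V_1$. The radical of $p_{V_1}$ meets $V$ trivially, and hence it meets $V_0$ trivially. By adjoining real vectors to $V_0$ we obtain an $S$-invariant complement $U$ of this radical in $V_1$. Then $(U,p_U)$ is an $S$-pair, so it is positive. Hence $p_{V_1}\geq0$, and its nondegenerate restriction $p$ is positive definite.

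(ii) We use \eqref{model}. It suffices to find a form $p$ on $E$ for which all $S$-pairs are positive but some $S^2$-pair is not. Let $\lambda$ be an eigenvalue at which (J) fails. All functionals below are taken to vanish on the root subspaces other than $E_\lambda$.

Suppose first that $\lambda\notin(0,\infty)$. Take $p=-|f|^2$, where $f(v)\neq0$ for some eigenvector $v\in E_\lambda$. A nonzero subspace on which $p$ is nondegenerate must be a line. But $f$ vanishes on every $S$-invariant line, so the only $S$-pair is the zero pair. On the other hand, $(\C v,p)$ is an $S^2$-pair that is not positive.

Suppose next that $\lambda>0$. A Jordan basis of real vectors for $N=(S^2-\lambda I)|_{E_\lambda}$ then contains chains $e_1,\dots,e_\ell$ and $e'_1,\dots,e'_k$, where $\ell\geq k\geq2$ and $e_1,e'_1$ are eigenvectors. Let $y_i$ be the coordinate along $e'_i$, and let $x$ be the coordinate along $e_k$. Put
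\[
p=\sum_{i=1}^k|y_i|^2+|x|^2-4\im(\ol{y_k}x).
\]
The vectors $e'_i+\ii e_i$ with $i\leq k$ span an $S^2$-invariant subspace on which $p$ has the matrix $\diag(1,\dots,1,-2)$. This is an $S^2$-pair that is not positive.

Now let $(V,p|_V)$ be a nonzero $S$-pair. The radical of $p$ contains the other root subspaces in $E$ and all eigenvectors in $E_\lambda$ with $y_1=0$. So $V\subseteq E_\lambda$, and $V\cap\ker N$ is a line on which $y_1\neq0$. Thus $V$ is spanned by one Jordan chain, and $V=\C u+NV$ for some real vector $u$. Since $y_1$ vanishes on $N^kE_\lambda$, the chain has length at most $k$. Hence $x$ and $y_k$ vanish on $NV\subseteq\ker N^{k-1}$. As $x(u)$ and $y_k(u)$ are real, $\im(\ol{y_k}x)=0$ on $V$. The pair is therefore positive.
\end{proof}

Condition (c) of Theorem~\ref{thm:criterion} may involve exponentially many matrices $K$. The next result shows that no polynomial-time test can replace the criterion unless $\mathrm P=\mathrm{NP}$.

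\begin{Theorem}\label{thm:hard}
For coefficients with entries in $\mathbb Q(\ii)$, it is coNP-hard to decide whether \eqref{cdare} and \eqref{dare} have the same maximal solution. This holds even when $\rho(\ol AA)<1$, $B=\begin{bmatrix}I&I\end{bmatrix}$, $H=0$, and $X=0$ is known to be the only solution of \eqref{cdare}.
\end{Theorem}

\begin{proof}
We use three-dimensional matching, which is NP-complete \cite{k72}. An instance consists of disjoint sets $\Omega_1,\Omega_2,\Omega_3$ of size $\nu$ and triples $(\omega_{t1},\omega_{t2},\omega_{t3})\in\Omega_1\times\Omega_2\times\Omega_3$ for $1\leq t\leq s$. The question is whether some of the triples partition $\Omega=\Omega_1\cup\Omega_2\cup\Omega_3$.

Let $\Lambda$ be the direct sum of $s$ Jordan blocks of size three, where block $t$ has eigenvalue $\ii t/(s+1)$ and Jordan chain $e_{t1},e_{t2},e_{t3}$. Let $\Pi:\C^{3s}\to\C^\Omega$ send $e_{tk}$ to the unit vector indexed by $\omega_{tk}$. On $\C^{3s}\oplus\C^{3s}$ put
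\[
T^H=\begin{bmatrix}0&\Lambda\\I&0\end{bmatrix},\qquad
p(v_1,v_2)=(\Pi v_1)^H\Theta\,\Pi v_1,\qquad
\Theta=(6\nu-1)I-2\cdot\mathbf1\mathbf1^T,
\]
where $(v_1,v_2)$ denotes a single vector with its two components. Then $S^2=\Lambda\oplus\ol\Lambda$ and $E=\C^{6s}$. The coefficients \eqref{model} with $g=p-p\circ S$ can be computed in polynomial time.

The spectra of $\Lambda$ and $\ol\Lambda$ are disjoint, so every $S^2$-invariant subspace has the form $V'\oplus V''$. The form $p$ can be nondegenerate on it only if $V''=\{0\}$. As $S$ interchanges the two summands, the only $S$-pair is the zero pair. So $0$ is the only solution of \eqref{cdare}.

The blocks of $\Lambda$ have distinct eigenvalues. Hence the possible subspaces $V'$ are those spanned by an initial segment of each chain. If two of the chosen vectors have the same image under $\Pi$, then $p$ is degenerate on $V'$. Otherwise the matrix of $p$ on $V'$ is a principal submatrix of $\Theta$, of order $r=\dim V'$. Its eigenvalues are $6\nu-1-2r$ and, if $r>1$, also $6\nu-1$. It is always nonsingular, and it fails to be positive definite exactly when $r=3\nu$.

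Thus an $S^2$-pair that is not positive exists if and only if initial segments of the triples cover each element of $\Omega$ exactly once. In such a cover, exactly $\nu$ segments are nonempty, by counting $\Omega_1$. Exactly $\nu$ segments have length three, by counting $\Omega_3$. So the cover consists of whole triples. The solution $0$ is therefore inherited if and only if no matching exists.
\end{proof}

\section{Examples}\label{sec5}

One family with $n=m=2$ shows three different kinds of behaviour. For real $\alpha,\beta$ with $\alpha\neq\beta$ and $\alpha\neq4\beta$, let
\[
A=\begin{bmatrix}0&1\\-\ii/2&0\end{bmatrix},\quad B=I,\quad R^{-1}=\diag(\alpha-\beta,\ \beta-\alpha/4),\quad H=0.
\]
At the solution $X=0$ we have $S^2=\diag(\ii/2,-\ii/2)$, and $p_{\C^2}$ has the matrix $\diag(\alpha,\beta)$. The space $\C^2$ is irreducible, while the two coordinate axes are $S^2$-invariant. Lemma~\ref{lem:param} lists all solutions exactly.

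\begin{example}
Let $(\alpha,\beta)=(1,2)$, so that $R=\diag(-1,4/7)$. The CDARE has the solutions $0$ and $\diag(-1,-1/2)$. The DARE also has $\diag(-1,0)$ and $\diag(0,-1/2)$. Their common maximal solution is $0$. By Remark~\ref{rem:open}, the coefficients are an interior point of $\mathcal M$, so Theorem~\ref{thm:main} applies to all nearby equations. By Lemma~\ref{lem:param}(iii), every solution of these equations has $R_X$ indefinite. None of them satisfies \eqref{old}.
\end{example}

\begin{example}\label{ex:fail}
Let $(\alpha,\beta)=(-1,0)$, so that $R=\diag(-1,4)$. The only solution of the CDARE is $0$. The solutions of the DARE are $0$ and $\diag(1,0)$. Both equations have a maximal solution, and the two differ. Here $\rho(\wh T_0)=1/2$ and $\det R_H\neq0$. So the stabilizability and nonsingularity assumptions of \cite{cf22} do not suffice, even when both maximal solutions exist.
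\end{example}

\begin{example}\label{ex:reverse}
Let $\alpha=-1$ and $\beta>0$. The CDARE has the two incomparable solutions $0$ and $\diag(1,-1/\beta)$. The system at $0$ is regular and does not split. Letting $\beta\to0$ shows directly, by Lemma~\ref{lem:regular}(ii) and its proof, that the maximal solution in Example~\ref{ex:fail} is fragile.

The DARE has the maximal solution $Y=\diag(1,0)$. One finds $\cR(Y)=\diag(0,-1/\beta)$, $R_Y>0$ and $R_{\cR(Y)}<0$. Hence $\In\wh R_Y=(2,2,0)$ and $2\In R_Y=(4,0,0)$, in agreement with Theorem~\ref{thm:reverse}.
\end{example}

\section{Concluding remarks}\label{sec6}

For a nonsingular control weight, a maximal solution of the CDARE can fail to be inherited only if it is fragile and $R_{X_M}$ is indefinite. The assumptions of Chiang and Fan exclude both features. For coefficients outside a proper real algebraic set, those assumptions can be replaced by the mere existence of $X_M$. Theorems~\ref{thm:criterion} and~\ref{thm:reverse} decide the remaining cases, and Theorems~\ref{thm:jordan} and~\ref{thm:hard} show that exceptions exist and are hard to recognize.

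We have not studied the computation of $X_M$. The convergence proof for the accelerated fixed-point iteration in \cite{cf22} uses monotonicity, and its extension to indefinite weights is a separate question.

\end{document}
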